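# The Minimax Regret of Kernel Learning from Noisy Data under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online regression with a Gaussian kernel of width $s^2$, when each instance is seen only through $m$ copies corrupted by $\mathcal N(0,\Sigma)$ noise. Cesa-Bianchi, Shalev-Shwartz and Shamir obtained $O(\sqrt T)$ regret using two copies, a known covariance with $2\|\Sigma\|<s^2$, and an angle condition on the comparator. We determine the order of the minimax regret against the entire norm ball, for every $m\ge1$ and every noise level. With $\rho=8\|\Sigma\|/(ms^2)$, it is $\Theta(\sqrt T)$ if $\rho\le1$ and $\Theta\big(T^{1-1/(2\rho)}/\sqrt{\log T}\big)$ if $\rho>1$. When $m\ge2$, these rates are attainable without knowing $\Sigma$. We also find the minimax exponent for general radial kernels.

## 1 Introduction

A predictor must often be trained on noisy measurements of its inputs, although its accuracy matters on the true inputs. Cesa-Bianchi, Shalev-Shwartz and Shamir [3] studied an online version of this problem. They showed that kernel predictors can be learned under unknown noise, provided the learner may request a random number of noisy copies of each instance.

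In [4] (see also the journal version [5]), the same authors showed that a fixed number of copies can suffice when the noise is Gaussian. Their main result, Theorem 3 of [4], concerns the squared loss and the kernel $\exp(-\|x-x'\|^2/s^2)$. It gives $O(\sqrt T)$ regret under four conditions: two copies are available, the covariance $\Sigma$ is known, $2\|\Sigma\|<s^2$, and the positive and negative parts of the comparator's kernel expansion form an angle of at least $\beta$. The bound scales as $1/\sin^2\beta$, so it gives no uniform guarantee over a norm ball. To our knowledge, it is the best result available for this problem.

We ask which of these conditions are needed, and what regret is possible without them. The answer depends on the ratio
$$\rho=\frac{8\|\Sigma\|}{ms^2},$$
where $m$ is the number of copies and $\|\Sigma\|$ is the spectral norm. We treat three settings.

1. **Known covariance.** For every $m\ge1$, the minimax regret against a norm ball is
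$$V_T=\begin{cases}\Theta(\sqrt T)&\text{if }\rho\le1,\\[2pt] \Theta\big(T^{1-1/(2\rho)}/\sqrt{\log T}\big)&\text{if }\rho>1.\end{cases}\tag{1}$$
Thus one copy suffices for learning at any noise level. With two copies, the angle condition can be removed from the $O(\sqrt T)$ bound of [4] if and only if $4\|\Sigma\|\le s^2$. The threshold and the exponent extend to general radial kernels, which [4] handles through an approximating kernel.
2. **Unknown covariance.** If $m\ge2$, one algorithm attains (1) for all $\Sigma$.
3. **Bounded instances.** Like Theorem 3 of [4], Eq. (1) allows arbitrary instances in $\mathbb R^d$. If their norms are $o(\sqrt{\log T})$, regret $T^{1/2+o(1)}$ is attainable at every noise level.

Several of our tools come from the statistics of measurement error. Fourier deconvolution was applied to regression by Fan and Truong [9], to least-squares criteria by Butucea and Taupin [2], and to empirical risk minimization by Loustau and Marteau [11]. Bounding the noise characteristic function from below before inverting it is the ridge idea of Hall and Meister [10]. Unbiased estimation of analytic functions under Gaussian noise was studied by Stefanski [14], and Dufraiche et al. [8] recently used it for stochastic gradient descent in finite-dimensional models. Comte and Taupin [6] obtain polynomial rates for very smooth regression problems, but those rates require a very smooth design density. We make no assumption on the instances, and our lower bound shows that their distribution is the main source of difficulty.

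## 2 Framework and Notation

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k(x,x')=\exp(-\|x-x'\|^2/s^2)$ on $\mathbb R^d$. Fix $B,Y>0$ and a known horizon $T\ge3$.

In round $t$ the learner chooses a function $f_t$, and the adversary chooses $(x_t,y_t)$, possibly depending on the past. The learner then receives $\tilde x_{t,j}=x_t+n_{t,j}$ for $j=1,\dots,m$, where the $n_{t,j}$ are fresh independent $\mathcal N(0,\Sigma)$ vectors. It also receives a label $\tilde y_t$. Write $\mathbb E_t$ for expectation given everything up to and including the adversary's choice in round $t$. Under this conditioning, $\tilde y_t$ is independent of the instance noise, $\mathbb E_t\tilde y_t=y_t$, and $\mathbb E_t\tilde y_t^2\le Y^2$. The regret is
$$\mathrm{Reg}_T=\mathbb E\left[\sum_{t=1}^T(f_t(x_t)-y_t)^2-\min_{\|u\|_{\mathcal H}\le B}\sum_{t=1}^T(u(x_t)-y_t)^2\right].$$
The minimax regret $V_T$ is its infimum over learners of its supremum over adversaries. Our algorithms predict with functions in the ball they compete with, while our lower bounds allow any measurable $f_t$. Asymptotic notation refers to $T\to\infty$ with the other parameters fixed.

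Let $\sigma_i^2$ be the eigenvalues of $\Sigma$, and put
$$\rho_i=\frac{8\sigma_i^2}{ms^2},\qquad \rho=\max_i\rho_i,\qquad \bar\rho=\max\{1,\rho\}.$$
These numbers are unchanged by scaling and rotating the data, so we take $s^2=2$ and $\Sigma$ diagonal. The average $\bar x_t$ of the $m$ copies satisfies
$$\mathbb E_te^{-i\xi\cdot\bar x_t}=e^{-q(\xi)}e^{-i\xi\cdot x_t},\qquad q(\xi)=\frac{\xi^\top\Sigma\xi}{2m}=\frac18\sum_i\rho_i\xi_i^2.\tag{2}$$

We use the Fourier description of $\mathcal H$. Let $\gamma=\mathcal N(0,I)$ be the spectral measure of $k$; we also write $\gamma$ for its density. Call a complex function *Hermitian* if $w(-\omega)=\overline{w(\omega)}$. The Hermitian elements of $L^2(\gamma)$ form a real Hilbert space with inner product $\int w\bar v\,d\gamma$. The feature map is $\Psi(x)(\omega)=e^{-i\omega\cdot x}$, and we identify $w$ isometrically with the function $x\mapsto\langle w,\Psi(x)\rangle$ in $\mathcal H$.

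For $F:\mathbb R^d\to\mathbb C$, define
$$(K_Fw)(\omega)=\int F(\omega-\omega')w(\omega')\,\gamma(d\omega'),\qquad N(F)=B\|K_F\|_{\rm op}+Y\|F\|_{L^2(\gamma)},$$
where the operator norm is taken on $L^2(\gamma)$. The functional $N$ is homogeneous and subadditive, and $N(1)=B+Y$. If $|F|\le F'$ pointwise, then $N(F)\le N(F')$.

## 3 Overview of Techniques

This section is informal. The statements follow in Sections 4–6, and the proofs are in the appendices.

### 3.1 Deconvolving the Gradient as an Operator

The gradient of the squared loss contains the feature vector twice, which is why [4] uses two copies. However, $K_{\Psi(x)}w=\langle w,\Psi(x)\rangle\Psi(x)$, so the gradient at $w_t$ is
$$\nabla_t=2\big(K_{\Psi(x_t)}w_t-y_t\Psi(x_t)\big).\tag{3}$$
This is linear in the function $\Psi(x_t)$. By (2), that function has the pointwise unbiased estimate $e^q\Psi(\bar x_t)$, even when $m=1$.

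The size of the resulting gradient estimate is governed by $K_{e^q}$. Its Hilbert–Schmidt norm is finite only for $\rho<1$, but gradient descent needs just the operator norm, which is still finite at $\rho=1$. (In one dimension the operator is then twice a reflection, as in Royer's formula for the Wigner function [12].) For larger $\rho$ we clip $e^q$ at $\sqrt T$. The operator norm then comes from a shell of frequencies of thickness about $1/\sqrt{\log T}$, which accounts for the logarithm in (1).

### 3.2 Hiding the Design

A wave $\varepsilon\cos(\nu x)$ with a wide envelope has bounded RKHS norm when $\varepsilon^2$ is roughly $e^{-\nu^2/2}$. The usual lower bound argument chooses $\nu$ so large that the noise hides this wave. That gives only about $T^{\rho/(2+\rho)}$.

We leave the wave visible and instead multiply the density of the instances by $1+\cos(2\nu x)$. The noise damps this doubled frequency much more strongly. Moreover,
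$$\tfrac23\cos(\nu x)\,(1+\cos 2\nu x)=\cos(\nu x)+\tfrac13\cos(3\nu x).\tag{4}$$
So amplitude $2\varepsilon/3$ under the modified density gives the same signal at frequency $\nu$ as amplitude $\varepsilon$ under the original density. The two situations differ only at frequencies $2\nu$ and $3\nu$, and cannot be reliably distinguished when $e^{-\rho\nu^2}\approx1/T$. The learner then loses about $\varepsilon^2\approx T^{-1/(2\rho)}$ per round.

## 4 Setting 1: Known Covariance

All our upper bounds use online gradient descent [16], with self-tuned step sizes in the style of [1]. They differ only in the estimate $F_t$ of $\Psi(x_t)$. This estimate is a Hermitian function computed from the past, the current noisy instances, and possibly internal randomness. It is always either bounded, or a polynomial of fixed degree with square-integrable coefficients.

**Algorithm 1** Gradient Descent with Estimated Features

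> PARAMETER: $B$.
> INITIALIZE: $w_1=0$, $S_0=0$.
> For $t=1,\dots,T$:
> 1. Predict with $f_t=\langle w_t,\Psi(\cdot)\rangle$.
> 2. Receive the noisy data and form $F_t$.
> 3. Let $g_t=2(K_{F_t}w_t-\tilde y_tF_t)$ and $S_t=S_{t-1}+\|g_t\|^2$.
> 4. Let $w_{t+1}$ be the projection of $w_t-Bg_t/\sqrt{S_t}$ on the ball of radius $B$ (with $0/0=0$).

**Lemma 1** *Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le8B\Big(\sum_{t=1}^T\mathbb E\,N(F_t)^2\Big)^{1/2}+4B\sum_{t=1}^T\mathbb E\,N\big(\mathbb E_tF_t-\Psi(x_t)\big).$$

When $\Sigma$ is known, we take
$$F_t=M\,\Psi(\bar x_t),\qquad M(\xi)=\min\{e^{q(\xi)},\sqrt T\}.\tag{5}$$
Then $|F_t|=M$, and (2) gives $|\mathbb E_tF_t-\Psi(x_t)|=1-Me^{-q}$. This vanishes where $e^q\le\sqrt T$ and is at most $1$ elsewhere, so it is at most $M/\sqrt T$. Lemma 1 therefore yields
$$\mathrm{Reg}_T\le12B\,N(M)\sqrt T.\tag{6}$$
Estimating $N(M)$ gives the first half of our main result.

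**Theorem 1** *For every $m\ge1$ and every $\Sigma$, Algorithm 1 with the estimate (5) satisfies*
$$\mathrm{Reg}_T\le12B(B+Y)\prod_{i=1}^d\Big(1+\frac{\rho_i}{\bar\rho}\Big)\;T^{1-1/(2\bar\rho)}.\tag{7}$$
*If $\rho>1$, let $\theta=\min\{1,3/(2\rho)\}$. Then, for some $C$ depending only on $d$ and $\rho$,*
$$\mathrm{Reg}_T\le C\left(B^2\,\frac{T^{1-1/(2\rho)}}{\sqrt{\log T}}+BY\,T^{1-\theta/2}\right).\tag{8}$$

Since $\theta>1/\rho$, the last term of (8) is of lower order. The product in (7) is at most $\exp(8\operatorname{tr}\Sigma/(ms^2))$. In the regime $s^2=\Omega(d)$, $\|\Sigma\|=O(1)$ emphasized in [4], it is bounded independently of the dimension. Appendix H gives a version of the algorithm with finite kernel expansions, which uses polynomially many kernel evaluations for fixed $d$.

The second half of the main result shows that these rates are optimal.

**Theorem 2** *(a) For every $\Sigma$, we have $V_T\ge\min\{Y^2T,\ BY\sqrt{T/2}\}$.*

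*(b) For every $\rho>0$ there is $c_\rho>0$ such that, for all $T\ge T_0(\rho,B,Y)$,*
$$V_T\ge c_\rho B^2\,\frac{T^{1-1/(2\rho)}}{\sqrt{\log T}}.$$
*Part (b) holds even if the examples are i.i.d., the labels are observed exactly, and the regression function has norm at most $B$.*

Part (a) is the standard bound for noiseless kernel regression (cf. Vovk [15]), included for completeness. Theorems 1 and 2 together prove (1).

For example, take $m=2$ and $\|\Sigma\|=s^2/3$, which is allowed in [4]. The minimax regret over the ball is then $\Theta(T^{5/8}/\sqrt{\log T})$. Some restriction on the comparator is therefore necessary for the $O(\sqrt T)$ bound of [4] at this noise level.

### 4.1 The Angle Condition

Write $u=\sum_ta_t\Psi(x_t)$ as $u_+-u_-$, separating the positive and negative coefficients. Following [4], let $\beta_u$ be the angle between $u_+$ and $u_-$, or $\pi/2$ if one of them is zero. A lower bound on $\beta_u$ places $u$ in a ball of the RKHS of a wider Gaussian kernel, to which Theorem 1 applies.

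**Corollary 1** *Let $\rho<2$ and $\beta\in(0,\pi/2]$. Run the algorithm of Theorem 1 with kernel width $\bar\rho s^2$ and radius*
$$B'=B\,\big(\bar\rho(2-\bar\rho)\big)^{-d/4}(1-\cos\beta)^{-1/2}.$$
*Its regret against all $u$ with $\|u\|\le B$ and $\beta_u\ge\beta$ is at most $12B'(B'+Y)\prod_i(1+\rho_i/\bar\rho)\sqrt T$.*

For $m=2$, the condition $\rho<2$ reads $2\|\Sigma\|<s^2$. Thus Theorem 1 recovers the rate of [4] on its whole range, with different constants.

### 4.2 Extension to General Radial Kernels

By Schoenberg's theorem [13], a continuous radial function that is a kernel in every dimension, normalized by $k(x,x)=1$, has the form
$$k(x,x')=\int_{[0,\infty)}e^{-\lambda\|x-x'\|^2}\mu(d\lambda)$$
for a probability measure $\mu$. Its spectral measure is $\gamma=\int\mathcal N(0,2\lambda I)\,\mu(d\lambda)$. We run Algorithm 1 with this $\gamma$ and with (5), where still $q(\xi)=\xi^\top\Sigma\xi/(2m)$.

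**Theorem 3** *Let $\Sigma\ne0$, let $\lambda_*\in(0,\infty]$ be the supremum of the support of $\mu$, and put $\rho=8\lambda_*\|\Sigma\|/m$. The algorithm has regret $o(T)$. If $\lambda_*<\infty$, it satisfies twice the bounds of Theorem 1 with $s^2=1/\lambda_*$. Moreover,*
$$V_T=\Theta(\sqrt T)\ \text{ if }\rho\le1,\qquad V_T=T^{1-1/(2\rho)+o(1)}\ \text{ if }1<\rho\le\infty.$$

The case study in [4] is the kernel $(1+\|x-x'\|^2/d)^{-1}$, which is approximated there by truncating $\mu$. It has $\lambda_*=\infty$. By Theorem 3, the exact kernel is learnable from one copy, but no fixed number of copies gives regret $O(T^{1-\delta})$ for any $\delta>0$.

## 5 Setting 2: Unknown Covariance

When $m\ge2$, differences between copies reveal the noise distribution, a standard device in deconvolution [7]. Define
$$\hat q_t(\xi)=\frac1{4m(t-1)}\sum_{i<t}\big(\xi\cdot(\tilde x_{i,1}-\tilde x_{i,2})\big)^2,\qquad \hat M_t=\min\{e^{\hat q_t},\sqrt T\}.$$
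We take $F_t=0$ for $t\le\sqrt T$, and $F_t=\hat M_t\Psi(\bar x_t)$ afterwards. The resulting algorithm uses neither $\Sigma$ nor $Y$.

**Theorem 4** *For every $m\ge2$ and every $\Sigma$, this algorithm satisfies*
$$\mathrm{Reg}_T\le18B\,N(M)\sqrt T+C\,B(B+Y)\sqrt T,$$
*where $M$ is defined in (5) and $C$ depends only on $d$ and $\rho$. In particular, it attains the minimax order (1).*

## 6 Setting 3: Bounded Instances

The instances in the proof of Theorem 2(b) have typical size $\sqrt{\log T}$. Our last result shows that no polynomial slowdown occurs on smaller scales. By Theorem 1, only the case $\rho>1$ needs treatment.

**Theorem 5** *Let $\Sigma$ be known and $\rho>1$. Suppose $\|x_t\|\le R$ for all $t$, where $R=o(\sqrt{\log T})$ is known. Then there is a choice of $F_t$ for which Algorithm 1 has regret at most $T^{1/2+o(1)}$.*

We do not determine the optimal $T^{o(1)}$ factor in this setting.

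## References

[1] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1), 2002.

[2] C. Butucea and M.-L. Taupin. New M-estimators in semi-parametric regression with errors in variables. arXiv:math/0511105.

[3] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. In *Proceedings of COLT*, 2010.

[4] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Learning from noisy data under distributional assumptions. 2010.

[5] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 57(12), 2011.

[6] F. Comte and M.-L. Taupin. Nonparametric estimation of the regression function in an errors-in-variables model. arXiv:math/0511111.

[7] A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *Annals of Statistics*, 36(2):665–685, 2008.

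[8] J. Dufraiche, P. Mangold, M. Perrot, and M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.

[9] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21(4), 1993.

[10] P. Hall and A. Meister. A ridge-parameter approach to deconvolution. *Annals of Statistics*, 35(4):1535–1558, 2007.

[11] S. Loustau and C. Marteau. Minimax fast rates for discriminant analysis with errors in variables. arXiv:1201.3283.

[12] A. Royer. Wigner function as the expectation value of a parity operator. *Physical Review A*, 15, 1977.

[13] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

[14] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18(12), 1989.

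[15] V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. In *Proceedings of TAMC*, 2006.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, 2003.

## A Proof of Lemma 1

Let $\|u\|\le B$ and $\eta_t=B/\sqrt{S_t}$. Rounds with $S_t=0$ have $g_t=0$. In all other rounds, since projection does not increase the distance to $u$,
$$\langle g_t,w_t-u\rangle\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2.$$
We have $\|w_t-u\|\le2B$, the $\eta_t$ are nonincreasing, and $\sum_t\|g_t\|^2/\sqrt{S_t}\le2\sqrt{S_T}$. Summing gives $\sum_t\langle g_t,w_t-u\rangle\le3B\sqrt{S_T}$.

Put $\delta_t=\mathbb E_tg_t-g_t$. By convexity, the excess loss over $u$ is at most
$$\sum_t\langle\nabla_t,w_t-u\rangle\le3B\sqrt{S_T}+\sum_t\langle\delta_t,w_t\rangle+B\Big\|\sum_t\delta_t\Big\|+2B\sum_t\|\mathbb E_tg_t-\nabla_t\|.$$
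The right side does not depend on $u$. The $\delta_t$ are martingale differences, so the second term has mean zero and $\mathbb E\|\sum_t\delta_t\|^2\le\mathbb ES_T$. Hence
$$\mathrm{Reg}_T\le4B\sqrt{\mathbb ES_T}+2B\sum_t\mathbb E\|\mathbb E_tg_t-\nabla_t\|.$$

The label $\tilde y_t$ is conditionally independent of $F_t$. Conditioning on $F_t$ and applying Minkowski's inequality gives $\mathbb E_t\|g_t\|^2\le4\,\mathbb E_tN(F_t)^2$. With $D_t=\mathbb E_tF_t-\Psi(x_t)$, Eq. (3) and Fubini's theorem give
$$\mathbb E_tg_t-\nabla_t=2(K_{D_t}w_t-y_tD_t).$$
Since $|y_t|\le Y$, this has norm at most $2N(D_t)$. Substituting both bounds proves the lemma. ■

This proof, and hence (6), holds for any symmetric probability measure $\gamma$.

## B Proof of Theorem 1

### B.1 Auxiliary Lemmas

We use the Schur test: if $F\ge0$ is even, and $K_Fh\le\kappa h$ pointwise for some positive function $h$, then $\|K_F\|_{\rm op}\le\kappa$. It follows by integrating
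$$2|v(\omega)||w(\omega')|\le|v(\omega)|^2\frac{h(\omega')}{h(\omega)}+|w(\omega')|^2\frac{h(\omega)}{h(\omega')}$$
against $F(\omega-\omega')\gamma(d\omega)\gamma(d\omega')$. In particular, $h$ need not belong to $L^2(\gamma)$.

**Lemma 2** *Let $F(\xi)=\exp(\frac18\sum_ir_i\xi_i^2)$ with all $r_i\in[0,1]$. Then $\|K_F\|_{\rm op}$ and $\|F\|_{L^2(\gamma)}$ are both at most $\prod_i(1+r_i)$.*

**Proof** Let $c\in[0,\frac12]$ and $a=c(1-c)$, so that $1-a-c=(1-c)^2$. In one dimension,
$$\int e^{a(\omega-\omega')^2/2}e^{c\omega'^2/2}\gamma(d\omega')=\frac1{\sqrt{1-a-c}}\exp\left(\frac{\omega^2}2\Big(a+\frac{a^2}{1-a-c}\Big)\right)=\frac{e^{c\omega^2/2}}{1-c}.$$
Choose $c_i\in[0,\frac12]$ with $4c_i(1-c_i)=r_i$. The Schur test with $h(\omega)=\exp(\frac12\sum_ic_i\omega_i^2)$ gives $\|K_F\|_{\rm op}\le\prod_i(1-c_i)^{-1}$.

Next, $\|F\|_{L^2(\gamma)}=\prod_i(1-r_i/2)^{-1/4}$. This obeys the same bound, because $1-r_i/2=c_i^2+(1-c_i)^2\ge(1-c_i)^4$. Finally, $(1-c_i)^{-1}\le1+2c_i\le1+r_i$. ■

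**Lemma 3** *If $\xi\sim\mathcal N(z,4I)$ in $\mathbb R^d$, then the density of $\|\xi\|$ is at most $\sqrt d/2$, for every $z$.*

**Proof** Let $\phi$ be the density of $\xi$. For a unit vector $e$ and $r>0$,
$$r^{d-1}\phi(re)\le\int_r^\infty\|\nabla\phi(ve)\|\,v^{d-1}dv.$$
Integrating over the unit sphere bounds the density of $\|\xi\|$ at $r$ by $\int\|\nabla\phi\|=\frac14\mathbb E\|\xi-z\|\le\sqrt d/2$. ■

**Lemma 4** *Let $\rho>1$, $\delta=\min\{1,\rho-1\}/8$ and $r=2\sqrt{(\log T)/\rho}$. Then*
$$\|K_M\|_{\rm op}\le\frac{2^d\sqrt d}{\delta r}\,T^{1/2-1/(2\rho)}.$$

**Proof** We have $M(\xi)\le\min\{e^{\rho\|\xi\|^2/8},\sqrt T\}$, $e^{\rho r^2/8}=\sqrt T$ and $e^{-r^2/8}=T^{-1/(2\rho)}$. Treating $\|\xi\|\le r$ and $\|\xi\|>r$ separately,
$$M(\xi)e^{-\|\xi\|^2/8}\le T^{1/2-1/(2\rho)}e^{-\delta\,|\|\xi\|^2-r^2|}\le T^{1/2-1/(2\rho)}e^{-\delta r\,|\|\xi\|-r|}.\tag{9}$$
Take $h(\omega)=e^{\|\omega\|^2/4}$. Substituting $\xi=\omega-\omega'$ and using the parallelogram identity,
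$$\frac{(K_Mh)(\omega)}{h(\omega)}=(2\pi)^{-d/2}\int M(\xi)e^{-\|\xi\|^2/8}e^{-\|\xi-2\omega\|^2/8}d\xi=2^d\,\mathbb E\big[M(\xi)e^{-\|\xi\|^2/8}\big],$$
where $\xi\sim\mathcal N(2\omega,4I)$. By Lemma 3,
$$\mathbb E\,e^{-\delta r|\|\xi\|-r|}\le\frac{\sqrt d}2\cdot\frac2{\delta r}$$
uniformly in $\omega$. Eq. (9) and the Schur test complete the proof. ■

### B.2 Proof of Theorem 1

For every $\vartheta\in[0,1]$ we have $M\le T^{(1-\vartheta)/2}e^{\vartheta q}$. Take $\vartheta=1/\bar\rho$ and apply Lemma 2 with $r_i=\rho_i/\bar\rho$. This gives
$$N(M)\le(B+Y)\prod_i(1+\rho_i/\bar\rho)\;T^{1/2-1/(2\bar\rho)},$$
and (7) follows from (6).

If $\rho>1$, take $\vartheta=\theta$ instead. Since $\theta\rho_i\le3/2$,
$$\|M\|_{L^2(\gamma)}\le T^{(1-\theta)/2}\prod_i(1-\theta\rho_i/2)^{-1/4}\le2^{d/2}T^{(1-\theta)/2}.$$
Inserting this and Lemma 4 in (6) gives (8). ■

## C Proof of Theorem 2

### C.1 Part (a)

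Choose $x_1,\dots,x_T$ so far apart that their Gram matrix is at least $I/2$. Let the labels be independent and uniform on $\{-Y,Y\}$. The learner's expected loss is at least $Y^2$ per round.

Put $\varepsilon=\min\{1,B/(Y\sqrt{2T})\}$. The minimum-norm interpolant of the values $\varepsilon y_t$ has squared norm at most $2\varepsilon^2Y^2T\le B^2$, and loses $(1-\varepsilon)^2Y^2$ per round. The regret is therefore at least $\varepsilon Y^2T$. ■

### C.2 Part (b)

We apply Le Cam's two-point method. Assume $\rho_1=\rho$, and place all instances on the first coordinate axis. A function in the one-dimensional RKHS extends to $\mathbb R^d$ with the same norm, by letting $w$ depend on $\omega_1$ alone.

The deviations of the copies from their average, and the other coordinates of that average, are pure noise independent of the remaining data. We may regard them as the learner's internal randomness. It thus suffices to take $d=1$, with observations $(z,y)$, where $z=x+\mathcal N(0,a)$ and $a=\rho/4$.

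**The two distributions.** Set
$$\nu^2=\frac{\log(26T)}\rho+\frac{9\rho}8,\qquad\varepsilon^2=\frac{B^2e^{-\nu^2/2}}{2\nu}.$$
Take $T$ large enough that $\nu\ge2$ and $\varepsilon\le Y/2$. Let $p$ be the density of $\mathcal N(0,\nu^2)$, let $b(x)=e^{-x^2/(2\nu^2)}$, and let $Z=1+e^{-2\nu^4}\in[1,9/8]$. Define
$$p_0=p,\qquad p_1(x)=p(x)\frac{1+\cos2\nu x}Z,\qquad u_0(x)=\varepsilon b(x)\cos\nu x,\qquad u_1=\frac{2Z}3u_0.$$
Both $p_j$ are probability densities. Under $P_j$, the instance has density $p_j$, and $y=\pm Y$ with probability $\frac12(1\pm u_j(x)/Y)$. Thus $u_j$ is the regression function. By (4),
$$p_1u_1-p_0u_0=\tfrac\varepsilon3\,p\,b\cos(3\nu x).\tag{10}$$

**Both regression functions lie in the ball.** Let $\phi$ be the density of $\mathcal N(\nu,\nu^{-2})$, so that $b(x)e^{i\nu x}=\int e^{i\omega x}\phi(\omega)d\omega$. Then $u_0$ is represented by $\varepsilon(\phi(\omega)+\phi(-\omega))/(2\gamma(\omega))$. The triangle inequality and the substitution $\omega=\nu+v/\nu$ give
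$$\|u_0\|^2\le\varepsilon^2\int\frac{\phi^2}\gamma=\frac{\varepsilon^2\nu e^{\nu^2/2}}{\sqrt{2\pi}}\int e^{-v^2+v+v^2/(2\nu^2)}dv\le\sqrt e\,\varepsilon^2\nu e^{\nu^2/2}\le B^2.$$
Since $2Z/3\le3/4$, also $\|u_1\|\le B$.

**The observations are close.** Let $\varphi$ be the density of $\mathcal N(0,a)$, and put $\bar p=p*\varphi$. Under $P_j$, one observation has density
$$Q_j(z,\pm Y)=\tfrac12\big[(p_j*\varphi)(z)\pm Y^{-1}((p_ju_j)*\varphi)(z)\big].$$
As $|u_0|\le Y/2$, we have $Q_0\ge\bar p/4$.

If $x\sim\mathcal N(0,v)$, then $x$ given $z$ is Gaussian with variance $av/(a+v)\ge a-a^2/v$. Hence, for any positive multiple $\psi$ of the $\mathcal N(0,v)$ density,
$$\big|(\psi\cos(\tau\,\cdot))*\varphi\big|\le e^{-\tau^2(a-a^2/v)/2}\;\psi*\varphi.$$
Apply this with $(\psi,v,\tau)=(p,\nu^2,2\nu)$ and with $(pb,\nu^2/2,3\nu)$. Writing $\Delta=e^{9a^2-2a\nu^2}$ and using $b\le1$, we get
$$|(p\cos(2\nu\,\cdot))*\varphi|\le\Delta\bar p,\qquad|(pb\cos(3\nu\,\cdot))*\varphi|\le\Delta\bar p.$$
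Integrating the first inequality gives $Z-1\le\Delta$, and so $|p_1*\varphi-\bar p|\le2\Delta\bar p$. Together with (10), this gives
$$|Q_1-Q_0|\le\tfrac12\big(2+\tfrac16\big)\Delta\bar p\le\tfrac54\Delta\bar p.$$
Our choice of $\nu$ makes $\Delta^2=1/(26T)$. Summing over the two labels,
$$\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)\le2\cdot4\cdot\tfrac{25}{16}\Delta^2\le\frac1{2T}.$$
By Pinsker's inequality, in every round the two laws of the learner's history are within total variation distance $1/2$.

**No predictor is good for both.** The excess risk of $f$ under $P_j$ is $L_j(f)=\int(f-u_j)^2p_j$. We have $\min\{p_0,p_1\}\ge p\cos^2(\nu x)$ and $|u_0-u_1|\ge|u_0|/4$. So for every $f$,
$$L_0(f)+L_1(f)\ge\frac12\int(u_0-u_1)^2\min\{p_0,p_1\}\ge\frac{\varepsilon^2}{32}\int p\,b^2\cos^4(\nu x)\,dx.$$
Now $\cos^4v=\frac38+\frac12\cos2v+\frac18\cos4v$. The function $pb^2$ has a positive Fourier transform and integral $1/\sqrt3$. Therefore $L_0(f)+L_1(f)\ge\sqrt3\,\varepsilon^2/256\ge\varepsilon^2/150$.

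**Conclusion.** Integrating against the common part of the two history laws gives
$$\mathbb E_{P_0}L_0(f_t)+\mathbb E_{P_1}L_1(f_t)\ge\varepsilon^2/300$$
for every $t$. With i.i.d. examples from $P_j$, the regret is at least $\sum_t\mathbb E_{P_j}L_j(f_t)$. For one of the two values of $j$, it is thus at least
$$\frac{T\varepsilon^2}{600}=\frac{B^2e^{-9\rho/16}}{1200\,\nu}\,T\,(26T)^{-1/(2\rho)}.$$
Since $\nu\le C_\rho\sqrt{\log T}$, the theorem follows. ■

## D Proof of Corollary 1

The wider kernel has spectral measure $\gamma'=\mathcal N(0,I/\bar\rho)$. In its RKHS $\mathcal H'$, the function $u$ is represented by $(\gamma/\gamma')\sum_ta_t\Psi(x_t)$. The function $\gamma^2/\gamma'$ equals $\kappa=(\bar\rho(2-\bar\rho))^{-d/2}$ times the density of $\mathcal N(0,I/(2-\bar\rho))$. Discarding negative terms as in Lemma 6 of [4], and using $2-\bar\rho\le1$,
$$\|u\|_{\mathcal H'}^2=\kappa\sum_{i,j}a_ia_j\exp\Big(-\frac{\|x_i-x_j\|^2}{2(2-\bar\rho)}\Big)\le\kappa\big(\|u_+\|^2+\|u_-\|^2\big).$$
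The law of cosines gives $\|u\|^2\ge(1-\cos\beta)(\|u_+\|^2+\|u_-\|^2)$. Hence $\|u\|_{\mathcal H'}\le B'$. The noise ratios for the wider kernel are $\rho_i/\bar\rho\le1$, so (7) gives the claim. ■

## E Proof of Theorem 3

**Sublinear regret.** Eq. (6) holds for the present $\gamma$. The function $M/\sqrt T$ is at most $1$ and tends to zero pointwise. By dominated convergence, its $L^2(\gamma)$ norm and the Hilbert–Schmidt norm of $K_{M/\sqrt T}$ tend to zero. Thus $N(M)=o(\sqrt T)$ and $\mathrm{Reg}_T=o(T)$.

**Upper bound for $\lambda_*<\infty$.** Rescale so that $\lambda_*=1/2$. Then $\gamma$ is the law of $\alpha\zeta$, where $\zeta\sim\mathcal N(0,I)$ and $\alpha\in[0,1]$ are independent. Since $M$ is a nondecreasing function of the even convex function $q$,
$$M(\alpha\zeta)\le M(\zeta),\qquad M(\alpha\zeta-\alpha'\zeta')\le M(\zeta-\zeta')+M(\zeta+\zeta').$$
For the second inequality, note that a convex function of $(\alpha,\alpha')\in[-1,1]^2$ is maximized at a corner.

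The first inequality bounds $\|M\|_{L^2(\gamma)}$ by its value in the Gaussian case. For $w\in L^2(\gamma)$, put $w^\circ(\zeta)=\mathbb E_\alpha|w(\alpha\zeta)|$. By Jensen's inequality, its norm in $L^2(\mathcal N(0,I))$ is at most $\|w\|$. The second inequality gives
$$|\langle K_Mw,v\rangle|\le\mathbb E\big[(M(\zeta-\zeta')+M(\zeta+\zeta'))\,v^\circ(\zeta)w^\circ(\zeta')\big].$$
By the symmetry $\zeta'\mapsto-\zeta'$, the norm $\|K_M\|_{\rm op}$ is at most twice its Gaussian value. Now apply (6) and the estimates of Appendix B.

**Lower bound.** Fix $0<\lambda<\lambda_*$ and let $\gamma_\lambda=\mathcal N(0,2\lambda I)$. For $\lambda'\ge\lambda$ we have $\gamma_{\lambda'}\ge(\lambda/\lambda')^{d/2}\gamma_\lambda$. Hence $\gamma\ge c\gamma_\lambda$, where
$$c=\int_{\lambda'\ge\lambda}(\lambda/\lambda')^{d/2}\mu(d\lambda')>0.$$
If $w$ represents a function with respect to $\gamma_\lambda$, then $w\,d\gamma_\lambda/d\gamma$ represents it with respect to $\gamma$, and the squared norm grows by at most $1/c$. So our ball contains the ball of radius $B\sqrt c$ for the Gaussian kernel of width $1/\lambda$.

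Theorem 2 allows arbitrary predictors, and therefore gives $V_T=\Omega(\sqrt T)$ and
$$\liminf_{T\to\infty}\frac{\log V_T}{\log T}\ge1-\frac m{16\lambda\|\Sigma\|}.$$
Letting $\lambda\uparrow\lambda_*$ completes the proof. ■

## F Proof of Theorem 4

We bound the terms of Lemma 1, writing $D_t=\mathbb E_tF_t-\Psi(x_t)$. For $t\le\sqrt T$ we have $N(F_t)=0$ and $N(D_t)\le B+Y$.

Let $t>\sqrt T$, and let $\epsilon_t\ge0$ be the least number with $|\hat q_t-q|\le\epsilon_tq$ everywhere. It is determined by the past. After whitening, $\epsilon_t$ is the spectral-norm error of the empirical covariance of $t-1$ standard Gaussian vectors of dimension $\operatorname{rank}\Sigma$. Each entry of this error is an average of centered i.i.d. variables with all moments finite. Hence $\mathbb E\epsilon_t^8\le C_dt^{-4}$, and consequently
$$\mathbb E\epsilon_t\le C_d'/\sqrt t,\qquad\Pr(\epsilon_t>1/\log T)\le C_d(\log T)^8/T^2\le C_d'/T.\tag{11}$$

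Since $\hat M_t$ is determined by the past, $|F_t|=\hat M_t$ and $|D_t|=|1-\hat M_te^{-q}|$. Both are always at most $\sqrt T$.

Suppose that $\epsilon_t\le1/\log T$. Then $\hat M_t\le M^{1+\epsilon_t}\le\sqrt e\,M$. Where $e^q>\sqrt T$, we have $|D_t|\le1=M/\sqrt T$. Where $e^q\le\sqrt T$, clipping does not move $\hat q_t$ further from $q$, so $|\log\hat M_t-q|\le\epsilon_tq\le1/2$ and $|D_t|\le2\epsilon_tq$. In both cases, $|D_t|\le M/\sqrt T+2\epsilon_tq$.

Combining these bounds with (11),
$$\mathbb EN(F_t)^2\le eN(M)^2+C_d'(B+Y)^2,\qquad\mathbb EN(D_t)\le\frac{N(M)+C_d'(B+Y)}{\sqrt T}+\frac{2C_d'N(q)}{\sqrt t}.$$
As $q\le\bar\rho e^{q/\bar\rho}$, Lemma 2 gives $N(q)\le2^d\bar\rho(B+Y)$. The stated bound follows from Lemma 1 and $8\sqrt e+4\le18$. The estimates of $N(M)$ in Appendix B then give the order (1). ■

## G Proof of Theorem 5

We estimate a Taylor polynomial of $\Psi(x_t)$ without bias, using Hermite polynomials (cf. [14]). Define $H_j$ by $\sum_jH_j(z;v)\tau^j/j!=e^{\tau z-\tau^2v/2}$. For an integer $n\ge1$ chosen below, let
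$$F_t(\xi)=\sum_{j<n}\frac{(-i)^j}{j!}H_j\big(\xi\cdot\bar x_t;\,2q(\xi)\big).$$
This is a Hermitian polynomial in $\xi$. If $z\sim\mathcal N(b,v)$, the generating function gives
$$\mathbb EH_j(z;v)=b^j,\qquad\mathbb EH_j(z;v)^2=j!^2\sum_{l=0}^j\frac{b^{2l}v^{j-l}}{l!^2(j-l)!}.$$
For $z=\xi\cdot\bar x_t$ we have $|b|\le R\|\xi\|$ and $v\le a\|\xi\|^2$, with $a=\rho/4$. Using $j!/(j-l)!\le j^l$ and $\sum_ly^{2l}/l!^2\le e^{2y}$ for $y\ge0$, the second moment is at most $j!\,(a\|\xi\|^2)^je^{2R\sqrt{j/a}}$.

Let $\|\cdot\|_*$ be the norm of $L^2(\mathcal N(0,2I))$. Then $\|F\|_*$ is the Hilbert–Schmidt norm of $K_F$, and $\gamma\le2^{d/2}\mathcal N(0,2I)$. Hence $N(F)\le2^{d/4}(B+Y)\|F\|_*$. For $\xi\sim\mathcal N(0,2I)$,
$$\mathbb E\|\xi\|^{2j}=4^j\prod_{l=0}^{j-1}(d/2+l)\le4^jj!\,(j+1)^d.$$
Summing over $j<n$ with Minkowski's inequality,
$$\big(\mathbb E_t\|F_t\|_*^2\big)^{1/2}\le n^{1+d/2}\rho^{n/2}e^{R\sqrt{n/a}}.\tag{12}$$
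Taylor's theorem gives $|\mathbb E_tF_t(\xi)-e^{-i\xi\cdot x_t}|\le|\xi\cdot x_t|^n/n!$, and so
$$\|\mathbb E_tF_t-\Psi(x_t)\|_*^2\le\frac{(2R^2)^n(2n-1)!!}{n!^2}\le\Big(\frac{4eR^2}n\Big)^n.$$

Let $n$ be the least positive integer for which the last expression is at most $1/T$. Since $R^2=o(\log T)$, the value $\lceil c\log T\rceil$ qualifies for every fixed $c>0$ once $T$ is large. Thus $n=o(\log T)$, and (12) is $T^{o(1)}$. Lemma 1 now gives regret at most $T^{1/2+o(1)}$. ■

## H Implementation with Finite Kernel Expansions

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $A=(\Sigma/m)^{1/2}$, and define
$$G(\zeta)=e^{\|\zeta\|^2/2}\,\chi\big(\tfrac12\|\zeta\|^2-\tfrac12\log T\big),\qquad M'(\xi)=G(A\xi).$$
Then $0\le M'\le M$ and $|1-M'e^{-q}|\le eM/\sqrt T$.

Write $G(\zeta)=\int J(v)e^{-i\zeta\cdot v}dv$, where $J$ is real. The function $G$ is supported in a ball of radius $\sqrt{\log T}$. For fixed $d$, its derivatives of order at most $d$ are bounded by $\sqrt T\operatorname{polylog}T$. The Cauchy–Schwarz inequality and Plancherel's theorem give
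$$\|J\|_1\le C_d\big\|(1+\|v\|^2)^{d/2}J\big\|_2\le\sqrt T\operatorname{polylog}T.$$

In each round, draw $n=\lceil\|J\|_1^2\rceil$ independent points $v_j$ from the density $|J|/\|J\|_1$, and set
$$F_t=\frac{\|J\|_1}n\sum_{j=1}^n\operatorname{sign}(J(v_j))\,\Psi(\bar x_t+Av_j).$$
(If $J=0$, set $F_t=0$.) Given $\bar x_t$, this has mean $M'\Psi(\bar x_t)$. Its variance in $L^2(\gamma)$ is at most $1$, as is the variance of $K_{F_t}$ in Hilbert–Schmidt norm. Since $M\ge1$,
$$\big(\mathbb EN(F_t)^2\big)^{1/2}\le N(M)+B+Y\le2N(M).$$
Lemma 1 gives $\mathrm{Reg}_T\le(16+4e)B\,N(M)\sqrt T$, which is within a factor $3$ of (6).

Finally, $K_{\Psi(x)}w=\langle w,\Psi(x)\rangle\Psi(x)$, so each $g_t$ is a linear combination of $n$ feature vectors. The algorithm therefore maintains an ordinary kernel expansion, to which it adds at most $T\operatorname{polylog}T$ terms per round.
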